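# Dropping co-coerciveness without a correction step: classical and split variational inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Mebawondu and Mewomo solved split variational inequality problems without co-coerciveness by means of a correction step that evaluates each operator a second time. We ask how far one can go without that step. For a monotone Lipschitz operator $A$ on a real Hilbert space, we prove that two properties are equivalent. The first is that the plain projection method, with all sufficiently small constant stepsizes, drives the residual to zero on every bounded closed convex set and for every constant shift $A-b$. The second is that all two-dimensional sections of $A$ satisfy $(\operatorname{curl})^2\le\Lambda\operatorname{div}$ with one constant $\Lambda$. This condition is strictly weaker than co-coerciveness. Under it, a regularized simultaneous method with no correction step produces points converging strongly to the minimum-norm solution of any solvable split problem with bounded feasible sets. In contrast, the method of Censor, Gibali and Reich needs co-coerciveness itself: every monotone Lipschitz operator lacking it, suitably shifted, makes that method stall on a solvable problem.

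**Mathematics Subject Classification.** 47H05, 47J20, 47J25, 65K15.

**Keywords.** Split variational inequality problems, projection method, co-coercive, monotone operator, numerical radius.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $A:H\to H$ an operator. The Variational Inequality Problem (VIP) asks for a point of

$$VI(A,C):=\{p\in C:\ \langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}.$$

Its simplest solver is the projection method

$$x_{n+1}=P_C(x_n-\lambda Ax_n),\qquad x_0\in C. \tag{1.1}$$

The *residual* $\|x_{n+1}-x_n\|$ vanishes exactly when $x_n$ is a solution.

In the Split Variational Inequality Problem (SVIP) of Censor, Gibali and Reich [5], there are two such problems, $(A,C)$ in $H_1$ and $(f,Q)$ in $H_2$, linked by a bounded linear map $T:H_1\to H_2$. One seeks a point of

$$\Gamma:=\{p\in VI(A,C):\ Tp\in VI(f,Q)\}.$$

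Their extension of (1.1) is

$$x_{n+1}=P_C(I-\lambda A)\big(x_n+\tau T^*(P_Q(I-\lambda f)-I)Tx_n\big),\qquad 0<\tau<\|T\|^{-2}. \tag{1.2}$$

It converges weakly to a solution when $\Gamma\neq\emptyset$, both operators are co-coercive and $\lambda$ is small [5, 15].

Izuchukwu, Mebawondu and Mewomo [10] needed only monotonicity and Lipschitz continuity, and obtained strong convergence to the minimum-norm point of $\Gamma$. In their method each projection step $u=P_C(v-\lambda Av)$ is followed by the correction

$$r=v-u-\lambda(Av-Au),\qquad w=v-\frac{\langle v-u,r\rangle}{\|r\|^2}\,r, \tag{1.3}$$

which evaluates the operator again. Some modification is needed for the whole monotone class, since (1.1) fails for a rotation. This leaves a natural question: *for exactly which operators do the uncorrected iterations work?*

Several sufficient conditions are known for (1.1). The classical one is co-coerciveness [7, 14, 17]. Chen and Rockafellar [6] assumed strong monotonicity of the whole problem. Bello Cruz and Iusem [3] treated paramonotone operators with vanishing stepsizes. Without constraints, co-coerciveness relative to a solution gives a residual bound; see [8, Theorem 2.1]. Saddle functions that are strongly concave in one variable have been treated with two different stepsizes [12]. We know of no earlier condition that is also necessary.

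Our aim is to supply one. We call a monotone Lipschitz operator *planarly co-coercive* if its two-dimensional sections satisfy $(\operatorname{curl})^2\le\Lambda\operatorname{div}$ (Definition 3.1). Our main result, Theorem 4.6, states that this holds if and only if, for all small $\lambda$, the residual of (1.1) tends to zero for every bounded $C$ and every shift $A-b$. Thus linearizations on planes decide, up to a constant factor in the stepsize, the behavior of a nonlinear iteration on all bounded convex sets in any dimension. Principles of this kind often fail; compare the counterexamples to the discrete-time Kalman conjecture in [9].

For linear operators we also obtain weak convergence on unbounded sets, with an explicit stepsize (Theorem 4.7). For solvable split problems with bounded feasible sets, planar co-coerciveness suffices to compute the minimum-norm solution without (1.3) (Theorem 4.8). For (1.2), with shifts again allowed, co-coerciveness is necessary for each of the two operators (Theorem 4.9).

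The main difficulty is that $I-\lambda A$ may increase the distance to the solution for every $\lambda>0$, so the usual Fejér argument is unavailable. Instead we compare the orbit with all its time shifts. Weighted comparisons of this sort are the multipliers of Zames and Falb [18], used for optimization algorithms in [11]. We construct a multiplier that splits into dyadic pieces. Each piece is estimated by Green's theorem and the transportation formula of Burachik, Sagastizábal and Svaiter [4].

## 2. Preliminaries

An operator $A:H\to H$ is

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
- *$L$-Lipschitz*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$;
- *$\beta$-co-coercive*, where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$.

We write $N_C$ for the normal cone of $C$. The projection satisfies

$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle, \tag{2.1}$$

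and the iterates (1.1) satisfy

$$\lambda^{-1}(x_n-x_{n+1})+Ax_{n+1}-Ax_n\in(A+N_C)x_{n+1}. \tag{2.2}$$

We use the following known results.

**Lemma 2.1** [2]. *Let $A$ be monotone and Lipschitz, and let $C$ be nonempty, closed and convex. Then $VI(A,C)$ is closed and convex. It equals both the zero set of $A+N_C$ and the fixed point set of $P_C(I-\lambda A)$, and it is nonempty if $C$ is bounded. If $w_n\in(A+N_C)x_n$, $w_n\to0$ and $x_n\rightharpoonup x$, then $x\in VI(A,C)$.*

**Lemma 2.2** [2]. *Let $S$ be a nonempty subset of a Hilbert space. If $\|x_n-p\|$ is nonincreasing for each $p\in S$, and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The *numerical radius* of a bounded linear operator $G$ on $H$ is $w(G)=\sup|\langle G\zeta,\zeta\rangle|$, taken over unit vectors $\zeta$ in the complexification of $H$.

**Theorem 2.3** (Ando [1]). *If $w(G)\le1$, there is a self-adjoint operator $Y$ on the complexification such that*
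$$\begin{pmatrix}I+Y&G^*\\G&I-Y\end{pmatrix}\ge0.$$

Testing this matrix on $(u,-v)$ shows that the quadratic form $\phi(u)=\frac12\langle(I+Y)u,u\rangle$ satisfies

$$0\le\phi(u)\le\|u\|^2,\qquad \langle Gu,v\rangle\le\phi(u)+\|v\|^2-\phi(v)\qquad\forall u,v\in H. \tag{2.3}$$

## 3. Proposed condition and method

Let $A$ be monotone and Lipschitz. Its *section* along $x,u,v\in H$ is the vector field

$$F(s,t)=\big(\langle A(x+su+tv),u\rangle,\ \langle A(x+su+tv),v\rangle\big),\qquad(s,t)\in\mathbb R^2.$$

This field is monotone and Lipschitz, hence differentiable almost everywhere. We write $\operatorname{div}F=\partial_sF_1+\partial_tF_2\ge0$ and $\operatorname{curl}F=\partial_sF_2-\partial_tF_1$.

**Definition 3.1.** A monotone Lipschitz operator $A$ is *planarly co-coercive with constant $\Lambda>0$* if, for every $x$ and every orthonormal pair $u,v$, its section satisfies

$$(\operatorname{curl}F)^2\le\Lambda\operatorname{div}F\quad\text{almost everywhere.}$$

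For the split problem we work under the following hypotheses.

**Assumption 3.2.**

(a) $C\subset H_1$ and $Q\subset H_2$ are nonempty, bounded, closed and convex.

(b) $A$ and $f$ are monotone, $\Lambda$-Lipschitz and planarly co-coercive with constant $\Lambda$.

(c) $T$ is bounded and linear, and $\Gamma\ne\emptyset$.

**Algorithm 3.3.**

**Initialization:** Choose $\lambda>0$ and $(x_0,y_0)\in C\times Q$. Set $n=k=0$.

**Step 1.** With $\varepsilon_k=2^{-k}$, compute
$$x_{n+1}=P_C\big(x_n-\lambda(Ax_n+\varepsilon_kx_n+T^*(Tx_n-y_n))\big),$$
$$y_{n+1}=P_Q\big(y_n-\lambda(fy_n+y_n-Tx_n)\big).$$

**Step 2.** If $\|(x_{n+1},y_{n+1})-(x_n,y_n)\|\le\varepsilon_k^2$, record $(p_k,q_k)=(x_{n+1},y_{n+1})$ and increase $k$ by one. In either case, increase $n$ by one and return to Step 1.

**Remark 3.4.**

- A $\beta$-co-coercive operator is planarly co-coercive with constant $2/\beta$. Indeed, the Jacobian $J$ of an orthonormal section satisfies $\langle Jz,z\rangle\ge\beta|Jz|^2$. Hence $\operatorname{tr}J\ge\beta\sum J_{ik}^2\ge\frac\beta2(J_{21}-J_{12})^2$. The converse fails, as Section 5 shows.
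- Definition 3.1 is unaffected by replacing $A$ with $A-b$, or by increasing $\Lambda$. So there is no loss in using one constant in Assumption 3.2(b).
- Algorithm 3.3 evaluates each operator once per iteration. It couples $x_n$ and $y_n$ as in simultaneous methods for split equality problems [16], and $\varepsilon_kx_n$ is the usual Tikhonov term. Unlike the method of [10], it requires a bound on $\|T\|$.

## 4. Convergence analysis

In Lemmas 4.2–4.4, $A$ is monotone, $\Lambda$-Lipschitz and planarly co-coercive with constant $\Lambda$. The letter $K$ denotes absolute constants that may change from line to line.

**Lemma 4.1.** *If $A$ is planarly co-coercive with constant $\Lambda$, then its section along arbitrary $x,u,v$ satisfies*
$$(\operatorname{curl}F)^2\le\Lambda(\|u\|^2+\|v\|^2)\operatorname{div}F\quad\text{almost everywhere.}$$

*Proof.* A rotation of the $(s,t)$-plane preserves the curl, the divergence and $\|u\|^2+\|v\|^2$. So we may assume $u\perp v$ and $\|u\|\ge\|v\|$. If $v=0$, the curl vanishes. Otherwise let $\tilde F$ be the section along the normalized pair. Its Jacobian has nonnegative diagonal entries. Hence, at corresponding points,
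$$\operatorname{curl}F=\|u\|\|v\|\operatorname{curl}\tilde F,\qquad\operatorname{div}F\ge\|v\|^2\operatorname{div}\tilde F.$$
The claim follows. □

The next lemma turns this infinitesimal inequality into one about finitely many values of $A$.

**Lemma 4.2.** *Let $(x_i)$ be a finite family in $H$, let $(\mu_i)$ be a probability vector, and put*
$$\Psi=\Psi(\mu):=\tfrac12\sum_{i,k}\mu_i\mu_k\langle Ax_i-Ax_k,x_i-x_k\rangle.$$
*Let $\sum a_i=\sum b_i=0$ and $|a_i|,|b_i|\le\mu_i/4$. Set*
$$u=\sum a_ix_i,\quad u^*=\sum a_iAx_i,\quad v=\sum b_ix_i,\quad v^*=\sum b_iAx_i.$$
*Then*
$$\|u^*\|\le\Lambda\|u\|+8\sqrt{\Lambda\Psi}, \tag{4.1}$$
$$|\langle u^*,v\rangle-\langle v^*,u\rangle|\le11\sqrt{\Lambda\Psi}\,\big(\|u\|^2+\|v\|^2\big)^{1/2}. \tag{4.2}$$

*Proof.* For $z=(s,t)$ with $|z|\le2$, the vector $\mu^z=\mu+sa+tb$ is a probability vector with $\mu^z\le2\mu$. Hence $\Psi(\mu^z)\le4\Psi$. Put
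$$y(z)=\sum\mu^z_ix_i,\qquad y^*(z)=\sum\mu_i^zAx_i.$$
For every $x\in H$, monotonicity gives the transportation inequality
$$0\le\sum\mu_i^z\langle Ax_i-Ax,x_i-x\rangle=\langle y^*(z)-Ax,y(z)-x\rangle+\Psi(\mu^z). \tag{4.3}$$

Let $r=y^*(z)-Ay(z)$ and take $x=y(z)+r/(2\Lambda)$. The last inner product in (4.3) is then at most $-\|r\|^2/(4\Lambda)$. Therefore
$$\|y^*(z)-Ay(z)\|\le4\sqrt{\Lambda\Psi}. \tag{4.4}$$
Since $u^*=y^*(1,0)-y^*(0,0)$ and $u=y(1,0)-y(0,0)$, this proves (4.1).

Let $F$ be the section of $A$ along $y(0),u,v$, and let $F^*$ be the affine field
$$F^*(z)=(\langle y^*(z),u\rangle,\langle y^*(z),v\rangle).$$
For $|z|=1$, apply (4.3) with $2z$ in place of $z$ and with $x=y(z)$. This gives $F(z)\cdot z\le F^*(2z)\cdot z+4\Psi$. Moreover,
$$\langle u^*,u\rangle=-\tfrac12\sum_{i,k}a_ia_k\langle Ax_i-Ax_k,x_i-x_k\rangle\le\Psi/16,$$
and the same bound holds for $\langle v^*,v\rangle$. By the divergence theorem on the unit disc $\mathbb D$,
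$$\int_{\mathbb D}\operatorname{div}F\le2\pi\big(\langle u^*,u\rangle+\langle v^*,v\rangle\big)+8\pi\Psi\le9\pi\Psi.$$

Put $\rho^2=\|u\|^2+\|v\|^2$. By Green's theorem, Lemma 4.1 and the Cauchy–Schwarz inequality, the circulation of $F$ around $\partial\mathbb D$ has modulus at most $3\pi\rho\sqrt{\Lambda\Psi}$. By (4.4), the circulation of $F^*-F$ has modulus at most $8\pi\rho\sqrt{\Lambda\Psi}$. The circulation of $F^*$ equals $\pi(\langle u^*,v\rangle-\langle v^*,u\rangle)$, so (4.2) follows. □

We shall apply Lemma 4.2 at every dyadic time scale. On $\ell_2(\mathbb Z;H)$, let $Z$ be the shift $(Ze)_n=e_{n+1}$. For $l\ge0$ define the commuting self-adjoint operators

$$S_l=\tfrac14\big(2I-Z^{2^l}-Z^{-2^l}\big),\qquad E_l=\sum_{|j|<2^l}2^{-l}\big(1-2^{-l}|j|\big)Z^j,\qquad M_l=I-E_l^2.$$

The Fourier symbol of $S_l$ is $\sin^2(2^{l-1}\theta)$, and that of the Fejér average $E_l$ is $\prod_{0\le i<l}\cos^2(2^{i-1}\theta)$. Hence all three operators lie between $0$ and $I$, $M_0=0$, and

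$$E_{l+1}=E_l(I-S_l),\qquad I-S_{l+1}=(I-2S_l)^2,\qquad E_lS_0=4^{-l}S_l. \tag{4.5}$$

The coefficients $\kappa_l(j)$ of $E_l^2=\sum_j\kappa_l(j)Z^j$ form a symmetric probability vector, and $\kappa_l(j)\le2^{-l}$. Consequently,

$$\langle\xi,M_l\eta\rangle=\tfrac12\sum_{m,n}\kappa_l(n-m)\langle\xi_n-\xi_m,\eta_n-\eta_m\rangle. \tag{4.6}$$

Finally, put
$$G_l=-M_l+\tfrac54M_{l+1}-\tfrac14M_{l+2}.$$

**Lemma 4.3.** *Let $p\in H$, and let $(x_n)_{n\in\mathbb Z}$ be any sequence equal to $p$ for all but finitely many $n$. Put*
$$e_n=x_n-p,\qquad g_n=Ax_n-Ap,\qquad d=(Z-I)e,$$
*and let $\Psi_l=\langle g,M_le\rangle$ and $D_l=\langle d,M_ld\rangle$. Then $\Psi_l,D_l\ge0$, and for all $l\ge0$,*
$$|\langle g,G_ld\rangle|\le K\Big(\sqrt{\Lambda\Psi_{l+4}D_{l+1}}+\Lambda D_{l+1}\Big).$$

*Proof.* Nonnegativity follows from (4.6) and monotonicity. The polynomial
$$1-\tfrac54(1-s)^2+\tfrac14(1-s)^2(1-2s)^4$$
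has a double zero at $s=0$, so it equals $s^2h(s)$ with $\deg h=4$. By (4.5), $G_l=E_l^2S_l^2h(S_l)$. Define
$$U=E_lS_l,\qquad V=2^l(Z-Z^{-1})E_lS_lh(S_l).$$
Then $U$ is self-adjoint and $V$ is skew-adjoint. Since $Z-I=\frac12(Z-Z^{-1})-2S_0$, the last identity in (4.5) gives

$$\langle g,G_ld\rangle=2^{-l-2}\big(\langle Ug,Ve\rangle-\langle Vg,Ue\rangle\big)-2\cdot4^{-l}\langle Ug,S_l^2h(S_l)e\rangle. \tag{4.7}$$

In both $E_l$ and $2^l(Z-Z^{-1})E_l$, the coefficient of $Z^j$ has modulus at most $2^{1-l}$ and vanishes for $|j|>2^l$. These operators therefore have norm at most $6$, so
$$\|Ue\|+\|Ve\|+\|S_l^2h(S_l)e\|\le K\|S_le\|. \tag{4.8}$$
It also follows that the coefficients of $U$ and $V$ have modulus at most $K2^{-l}$ and vanish for $|j|>6\cdot2^l$. They sum to zero because of the factor $S_l$.

The coefficients $\mu_j$ of $E_{l+4}$ are at least $2^{-l-5}$ for $|j|\le6\cdot2^l$. So, for each $n$, Lemma 4.2 applies to the family $(x_{n+j})_j$ with weights $\mu_j$, where $a$ and $b$ are the coefficients of $U$ and $V$ divided by an absolute constant. Its quantity $\Psi$ equals
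$$\sum_j\mu_j\langle g_{n+j},e_{n+j}\rangle-\langle(E_{l+4}g)_n,(E_{l+4}e)_n\rangle,$$
and the sum of these over $n$ is $\Psi_{l+4}$. Take $\ell_2$-norms in (4.1), and sum (4.2) over $n$ using the Cauchy–Schwarz inequality. With (4.8), we obtain

$$\begin{aligned}\|Ug\|&\le K\big(\Lambda\|S_le\|+\sqrt{\Lambda\Psi_{l+4}}\big),\\ |\langle Ug,Ve\rangle-\langle Vg,Ue\rangle|&\le K\sqrt{\Lambda\Psi_{l+4}}\,\|S_le\|.\end{aligned} \tag{4.9}$$

Finally, $(Z-I)^*(Z-I)=4S_0$ and $E_lS_l=E_l-E_{l+1}\le M_{l+1}$. Hence, by (4.5),
$$\|S_le\|^2=4^l\langle e,S_0E_lS_le\rangle\le4^{l-1}D_{l+1}.$$
Inserting this, (4.8) and (4.9) into (4.7) proves the lemma. □

**Lemma 4.4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $C$ be nonempty, closed and convex with finite diameter $R$. Let $0<\alpha\le1$ and $0<\lambda\le c_0\alpha^2/\Lambda$. Then the iterates (1.1) satisfy $\|x_{n+1}-x_n\|\to0$ and*
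$$\sum_{n=0}^{N-1}\|x_{n+1}-x_n\|^2\le576\,R^2N^\alpha\qquad\forall N\ge1. \tag{4.10}$$

*Proof.* Fix $p\in VI(A,C)$ and $N\ge1$. Keep $x_0,\dots,x_N$, set $x_n=p$ for all other $n\in\mathbb Z$, and use the notation of Lemma 4.3.

The modified sequence satisfies the recursion (1.1) except at $n=-1$ and $n=N$. By (2.1),
$$\langle d_n-d_m+\lambda(g_n-g_m),\,e_{n+1}-e_{m+1}\rangle\le0\qquad\text{if }m,n\notin\{-1,N\}.$$
For all other pairs the left side is at most $3R^2$, since $\lambda\Lambda\le1$. Those pairs have total $\kappa_l$-weight at most $4$. Thus (4.6) gives
$$\langle d+\lambda g,M_lZe\rangle\le6R^2.$$
Now $Ze=e+d$ and $\langle Ze-e,M_l(Ze+e)\rangle=0$. The last inequality therefore reads
$$\tfrac12D_l+\lambda\Psi_l+\lambda\langle g,M_ld\rangle\le6R^2. \tag{4.11}$$

We average these inequalities with weights chosen so that Lemma 4.3 controls the last term. Put $q=2^\alpha\in(1,2]$. Collecting terms in the norm-convergent series gives
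$$W:=\sum_{l\ge0}q^{-l}G_l=\sum_{l\ge1}\omega_lM_l,$$
where
$$\omega_1=\frac54-\frac1q,\qquad\omega_l=\frac{(q-1)(4-q)}4\,q^{-l}\quad(l\ge2).$$
These weights satisfy
$$\sum_{l\ge1}\omega_l=1,\qquad\omega_1\ge\tfrac14,\qquad\omega_l\ge\tfrac{q-1}2\,q^{-l}\ge\tfrac\alpha3\,q^{-l}\quad(l\ge1).$$

Let $\bar D=\sum\omega_lD_l$ and $\bar\Psi=\sum\omega_l\Psi_l$. The second expression for $W$ and (4.11) give
$$\tfrac12\bar D+\lambda\bar\Psi+\lambda\langle g,Wd\rangle\le6R^2.$$
The first expression for $W$, Lemma 4.3 and the Cauchy–Schwarz inequality give
$$|\langle g,Wd\rangle|\le\frac K\alpha\Big(\sqrt{\Lambda\bar\Psi\bar D}+\Lambda\bar D\Big)\le\bar\Psi+\frac{K_0\Lambda}{\alpha^2}\bar D$$
for an absolute constant $K_0\ge1$. With $c_0=1/(4K_0)$, we conclude that
$$\bar D\le24R^2. \tag{4.12}$$

The sequence $d$ has at most $N+2$ nonzero terms, so $\langle d,E_l^2d\rangle\le2^{-l}(N+2)\|d\|^2$. Let $l_0$ be the least integer with $2^{l_0}\ge2(N+2)$. Then $D_l\ge\frac12\|d\|^2$ for $l\ge l_0$, and
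$$\sum_{l\ge l_0}\omega_l=\tfrac{4-q}4\,q^{1-l_0}\ge\tfrac12(6N)^{-\alpha}.$$
Hence (4.12) gives $\|d\|^2\le96(6N)^\alpha R^2$, which implies (4.10).

Also $M_1\ge S_0$, so $\|(Z-I)d\|^2\le4D_1\le384R^2$. This bound does not depend on $N$. The increments $d_n=x_{n+1}-x_n$ of the original orbit therefore satisfy $d_{n+1}-d_n\to0$. For each fixed $j\ge1$, it follows that
$$jd_n-(x_{n+j}-x_n)\to0,$$
and so $\limsup\|d_n\|\le R/j$. Letting $j\to\infty$ completes the proof. □

We now construct a counterexample for every operator that violates the condition.

**Lemma 4.5.** *Let $A$ be monotone and $L$-Lipschitz, and let $0<\lambda<1/L$. Suppose that $A$ is not planarly co-coercive with constant $4/\lambda$. Then there are $p\in H$ and a closed two-dimensional disc $C$ centered at $p$ such that (1.1), applied to $A-Ap$ from any $x_0\in C\setminus\{p\}$, satisfies $\inf_n\|x_{n+1}-x_n\|>0$.*

*Proof.* Some orthonormal section has a point of differentiability at which $(\operatorname{curl})^2>(4/\lambda)\operatorname{div}$. Let $p$ be the corresponding point of $H$. Take $p$ as the origin of that plane, and let $C$ be the closed unit disc in the plane.

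Let $F$ be the section of $A-Ap$ and let $J=DF(0)$. In these coordinates, (1.1) iterates the map $\Phi(z)=P_C(z-\lambda F(z))$. The symmetric part of $J$ is positive semidefinite, so $\det J\ge\frac14(\operatorname{curl}F(0))^2$. Therefore
$$\det(I-\lambda J)=1-\lambda\operatorname{div}F(0)+\lambda^2\det J>1.$$
Any real eigenvalue of $I-\lambda J$ lies in $(0,1]$. So the eigenvalues are nonreal, with a common modulus $\rho>1$.

Choose a norm $|\cdot|_*$ on the plane with $|(I-\lambda J)z|_*=\rho|z|_*$. By differentiability, there is $r>0$ such that
$$|\Phi(z)|_*>|z|_*\qquad\text{whenever }0<|z|_*\le r.$$
Since $\lambda L<1$, we have $\Phi(z)\ne0$ for $z\ne0$. By compactness, $|\Phi(z)|_*\ge r'>0$ for all $z\in C$ with $|z|_*\ge r$. Induction now gives $|z_n|_*\ge\min\{|z_0|_*,r'\}$ along every orbit.

The fixed point set of $\Phi$ is convex by Lemma 2.1, and $0$ is isolated in it. Hence it is $\{0\}$. So $|\Phi(z)-z|$ has a positive minimum on each compact subset of $C\setminus\{0\}$, which proves the claim. □

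We can now state the main theorem.

**Theorem 4.6.** *Let $A:H\to H$ be monotone and $L$-Lipschitz. The following are equivalent.*

*(a) $A$ is planarly co-coercive.*

*(b) There is $\lambda_0>0$ such that (1.1), applied to $A-b$, satisfies $\|x_{n+1}-x_n\|\to0$ for every $\lambda\in(0,\lambda_0]$, every $b\in H$, every nonempty bounded closed convex $C$ and every $x_0\in C$.*

*(c) There is $\lambda\in(0,1/L)$ such that (1.1), applied to $A-b$, satisfies $\inf_n\|x_{n+1}-x_n\|=0$ for every $b\in H$, every closed two-dimensional disc $C$ and every $x_0\in C$.*

*If (a) holds with constant $\Lambda$, one may take $\lambda_0=c_0/\max\{\Lambda,L\}$ in (b). If (c) holds, then (a) holds with constant $4/\lambda$.*

*In (b), every weak cluster point of $\{x_n\}$ lies in $VI(A-b,C)$. In particular, $\{x_n\}$ converges weakly whenever the solution is unique.*

*Proof.* Lemma 4.4 with $\alpha=1$ shows that (a) implies (b). Clearly (b) implies (c), and Lemma 4.5 shows that (c) implies (a). The last assertions follow from (2.2), Lemma 2.1 and the boundedness of $C$. □

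By (4.10), stepsizes $\lambda\le c_0\alpha^2/\max\{\Lambda,L\}$ give
$$\min_{n<N}\|x_{n+1}-x_n\|^2\le576R^2N^{-1+\alpha}.$$
The exponent can thus be made arbitrarily close to the classical value $-1$ for co-coercive operators.

For linear operators there is a shorter route with a stronger conclusion. It is a version of the circle criterion of control theory, with Ando's theorem supplying the Lyapunov function.

**Theorem 4.7.** *Let $A$ be a bounded linear monotone operator on $H$.*

*(a) Suppose $w(I-\lambda_*A)\le1$ and $0<\lambda<\lambda_*$. Then (1.1), applied to $A-b$, converges weakly to a solution for every $b$ and every closed convex $C$, bounded or not, with $VI(A-b,C)\ne\emptyset$.*

*(b) If $A$ is planarly co-coercive with constant $\Lambda$, one may take $\lambda_*=2/(\|A\|+\Lambda)$ in (a).*

*(c) If $w(I-\lambda A)>1$, then (1.1), applied to $(x,y)\mapsto(Ax,Ay)$, has an unbounded orbit when $C$ is a suitable two-dimensional subspace of $H\times H$.*

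*Proof.* (a) Let $t=\lambda/\lambda_*$, let $p$ be a solution and put $e_n=x_n-p$. Take $\phi$ from (2.3) with $G=I-\lambda_*A$. By (2.1),
$$\|e_{n+1}\|^2\le(1-t)\langle e_n,e_{n+1}\rangle+t\big(\phi(e_n)+\|e_{n+1}\|^2-\phi(e_{n+1})\big).$$
Define the equivalent Hilbert norm $\|u\|_*^2=(1-t)\|u\|^2+2t\phi(u)$. The inequality becomes
$$\|e_{n+1}\|_*^2+(1-t)\|x_{n+1}-x_n\|^2\le\|e_n\|_*^2.$$
So the residual tends to zero, and (2.2) with Lemmas 2.1 and 2.2 gives weak convergence.

(b) Let $\zeta=u+iv$ be a unit vector and put $z=\langle A\zeta,\zeta\rangle$. The section along $0,u,v$ has divergence $\operatorname{Re}z$ and curl $\pm\operatorname{Im}z$. Lemma 4.1 gives $|z|^2\le(\|A\|+\Lambda)\operatorname{Re}z$, which is $|1-\lambda_*z|\le1$.

(c) Identify $H\times H$ with the complexification of $H$. Choose a unit vector $\zeta$ such that $z=\langle(I-\lambda A)\zeta,\zeta\rangle$ has modulus greater than $1$. On $C=\mathbb C\zeta$, the iteration is multiplication by $z$. □

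We return to the split problem.

**Theorem 4.8.** *Let Assumption 3.2 hold, and let $0<\lambda\le c_0/(2\Lambda+\|T\|^2+2)$. Then Algorithm 3.3 records infinitely many points, and $\{p_k\}$ converges strongly to the minimum-norm element $p$ of $\Gamma$.*

*Proof.* On $H_1\times H_2$, put
$$B(x,y)=(Ax,fy),\qquad\varphi_k(x,y)=\tfrac12\|Tx-y\|^2+\tfrac{\varepsilon_k}2\|x\|^2.$$
While $k$ is fixed, Step 1 is the iteration (1.1) for $B+\nabla\varphi_k$ on $C\times Q$. This operator is monotone and $(\Lambda+\|T\|^2+2)$-Lipschitz.

An orthonormal section of $B$ is the sum of a section of $A$ and a section of $f$. The squared norms of the four direction vectors involved add up to $2$. By Lemma 4.1 and the Cauchy–Schwarz inequality, $B$ is planarly co-coercive with constant $2\Lambda$. Adding $\nabla\varphi_k$ leaves the curl unchanged and does not decrease the divergence. Lemma 4.4 therefore shows that the test in Step 2 is eventually passed for every $k$.

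Let $z_k=(p_k,q_k)$ and $z^*=(p,Tp)$. By (2.2), there are vectors $w_k$ with
$$\|w_k\|\le2\varepsilon_k^2/\lambda,\qquad w_k-\nabla\varphi_k(z_k)\in(B+N_{C\times Q})z_k.$$
Since $0\in(B+N_{C\times Q})z^*$, monotonicity gives
$$\|Tp_k-q_k\|^2+\varepsilon_k\langle p_k,p_k-p\rangle\le\langle w_k,z_k-z^*\rangle=O(\varepsilon_k^2).$$
As the sets are bounded, it follows that $Tp_k-q_k\to0$, that $\nabla\varphi_k(z_k)\to0$, and that
$$\limsup\langle p_k,p_k-p\rangle\le0.$$
By Lemma 2.1, every weak cluster point of $\{z_k\}$ has the form $(x,Tx)$ with $x\in\Gamma$. Since $p=P_\Gamma0$, we get $\liminf\langle p,p_k-p\rangle\ge0$. Subtracting the two inner products gives $\|p_k-p\|^2\to0$. □

For the sequential method (1.2), no weakening of co-coerciveness is possible.

**Theorem 4.9.** *Let $B:H\to H$ be monotone and $L$-Lipschitz but not co-coercive. Let $\lambda>0$, $\tau\in(0,1)$ and $T=I$. There is $b\in H$ such that the following holds for each of the two choices*
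$$(A,f)=(0,B-b)\qquad\text{and}\qquad(A,f)=(B-b,0).$$
*There are closed segments $C$ and $Q$ for which $\Gamma\ne\emptyset$, yet the iteration (1.2) has a fixed point outside $\Gamma$.*

*Proof.* Put $t=\min\{\tau\lambda/8,\ \tau/(2L)\}$. Since $B$ is not co-coercive, there are $x,p\in H$ such that $e=x-p$ and $g=Bx-Bp$ satisfy
$$0\le\langle g,e\rangle<\min\Big\{\frac1{2L},\frac{t^2}{\lambda\tau}\Big\}\|g\|^2.$$
Let $b=Bp$, and let $g^\perp$ be the component of $g$ orthogonal to $e$. Then
$$\|g^\perp\|^2\ge\|g\|^2-L\langle g,e\rangle\ge\tfrac12\|g\|^2>0.$$
With $m=t\|g^\perp\|$, we have $\lambda\langle g,e\rangle\le2m^2/\tau$ and $m\le\tau\|e\|/2$.

Define
$$\sigma=\frac{2m^2}{\tau\|e\|^2},\qquad r=\sigma e-tg^\perp,\qquad y=x+r,\qquad z=x-\frac{1-\tau}\tau r.$$
Then $\sigma\le1$ and $\sigma\|e\|\le m$, so
$$\|r\|^2\le2m^2=\tau\langle r,e\rangle. \tag{4.13}$$
Moreover,
$$\begin{aligned}\langle\lambda g+r,e+r\rangle&=\lambda(1+\sigma)\langle g,e\rangle-\frac{\lambda m^2}t+\frac{2m^2}\tau+\|r\|^2\\&\le\frac{m^2}\tau(4-8+2+2)=0.\end{aligned} \tag{4.14}$$

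A point $a$ projects to the endpoint $c$ of the segment $[p,c]$ whenever $\langle a-c,c-p\rangle\ge0$. Hence (4.14) and (4.13) give
$$P_{[p,y]}(x-\lambda g)=y,\qquad P_{[p,x]}(x+\tau r)=x,\qquad P_{[p,z]}y=z.$$

For the first choice of operators, take $C=[p,x]$ and $Q=[p,y]$. Then $x$ is a fixed point of (1.2).

For the second, take $C=[p,y]$ and $Q=[p,z]$. Since $y+\tau(z-y)=x$, the point $y$ is a fixed point of (1.2).

In both cases, comparing components along $g^\perp$ shows that $C\cap Q=\{p\}$. Both operators vanish at $p$, so $\Gamma=\{p\}$, while $x\ne p$ and $y\ne p$. □

**Remark 4.10.** The negative results concern the iterations (1.1) and (1.2), not all methods with one evaluation per step. A correction can also be built from the previous operator value, as in [13], and that method converges for every solvable monotone Lipschitz VIP.

## 5. Examples

**Example 5.1.** Consider the Volterra operator $fx(t)=\int_0^tx(s)\,ds$ on $L_2([0,2\pi])$, which is used in [10, Example 5.3]. For $u=\pi^{-1/2}\cos t$ and $v=\pi^{-1/2}\sin t$, we have
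$$fu=v,\qquad fv=\pi^{-1/2}-u.$$
The section along $0,u,v$ is a rotation through a right angle, with divergence $0$ and curl $2$. So $f$ is not planarly co-coercive.

If the feasible set is the unit disc of this plane, (1.1) turns each boundary point through the angle $\arctan\lambda$ at every step, although the only solution is $0$. The uncorrected method thus fails for this operator at every constant stepsize.

**Example 5.2.** Let $\Phi(x,y)$ have an $L$-Lipschitz gradient on a product of Hilbert spaces. Suppose it is $m$-strongly convex in $x$ and merely concave in $y$, and let $A=(\nabla_x\Phi,-\nabla_y\Phi)$. For $z=(x,y)$ and $z'=(x',y')$,
$$\langle Az-Az',z-z'\rangle\ge m\|x-x'\|^2.$$
So the section along an orthonormal pair $(u_1,u_2)$, $(v_1,v_2)$ has divergence at least $m(\|u_1\|^2+\|v_1\|^2)$.

Write $A=-\nabla\Phi+(2\nabla_x\Phi,0)$. Sections of a gradient have zero curl almost everywhere, so the curl has modulus at most $2L(\|u_1\|+\|v_1\|)$. Hence $A$ is planarly co-coercive with constant $8L^2/m$.

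Theorem 4.6 therefore covers simultaneous projected gradient descent–ascent with one small constant stepsize on every bounded closed convex set, including sets that couple $x$ and $y$.

**Example 5.3.** Take $\Phi(x,y)=\frac12x^2+xy$ on $\mathbb R^2$, so that $A(x,y)=(x+y,-x)$. At $z=(0,1)$ we have $\langle Az,z\rangle=0$ and $Az\ne0$. Thus $A$ is not paramonotone, and it is not co-coercive even relative to its zero. Also $\|I-\lambda A\|>1$ for every $\lambda>0$.

For a complex unit vector $\zeta=(\xi,\eta)$ with $|\xi|^2=t$, the number $\langle A\zeta,\zeta\rangle$ has real part $t$. Its largest possible squared modulus is $4t-3t^2$. Hence, for $\lambda>0$, we have $w(I-\lambda A)\le1$ exactly when $\lambda\le\frac12$.

By Theorem 4.7, (1.1) with $\lambda<\frac12$ converges on every closed convex set on which the VIP is solvable. By Theorem 4.9, shifts of the same operator make (1.2) stall, for every $\lambda>0$.

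## 6. Conclusion

Among monotone Lipschitz operators, with constant shifts allowed, the two uncorrected iterations have different limits. The split method (1.2) requires co-coerciveness of both operators. The projection method (1.1), with small constant stepsizes, drives the residual to zero on all bounded closed convex sets exactly when the operator is planarly co-coercive. Under that weaker condition, the minimum-norm solution obtained in [10] can be computed on bounded feasible sets without the correction (1.3).

Two questions remain open for nonlinear planarly co-coercive operators. We have not proved that the whole sequence (1.1) converges weakly when there are several solutions, nor that it stays bounded on solvable problems with unbounded $C$. Theorem 4.7 settles both for affine operators.
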